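# The price of regret bounds that ignore the variance of the best arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of the UCB-V algorithm involves the variances of the suboptimal arms only, and it holds however noisy the best arm is. We determine what this property costs. Every policy with such a bound is risk seeking: over $n$ rounds, it nearly always prefers a noisy arm to a sure one that is better by a margin of order $\sqrt{(\log n)/n}$. Hence no policy has both the UCB-V bound and minimax optimal regret. However, the price has to be paid for one arm only. With $K\le n/\log^2 n$ arms, the smallest worst-case regret compatible with the UCB-V bound is of order $\sqrt{n(K+\log n)}$, and for fixed $K$ the best coefficient of $\sqrt{n\log n}$ is $1/2$. More generally, we find all achievable regret bounds that depend only on the variances of the other arms, up to a universal factor and an additive term $K\log n$. They are attained by a variant of UCB-V whose confidence level is set by a trimmed sum of standard errors.

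*Key words:* multi-armed bandits, variance estimates, minimax regret, risk seeking, Pareto frontier

## 1. Introduction and notations

This paper is about stochastic bandit problems whose arms have unequal variances. A learner that estimates the variances can dismiss a steady but inferior arm at little cost, even when the best arm is very noisy. We ask what must be given up in exchange.

A $K$-armed problem consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_k$ and variances $\sigma_k^2$. The $s$-th play of arm $k$ returns a sample $X_{k,s}$ from its distribution, and all samples are independent. A policy selects the arm $I_t$ of round $t$ from past observations, possibly at random. Let $T_k(t)$ count the plays of arm $k$ up to round $t$, and let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. The (pseudo-)regret is $R_n=\sum_kT_k(n)\Delta_k$. Fix an optimal arm $k^*$ and put

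$$
v=\sum_{k\ne k^*}\sigma_k^2,\qquad \bar\sigma=\max_{k\ne k^*}\sigma_k,\qquad G_n=\sum_{k:\Delta_k>0}\Big(\frac{\sigma_k^2}{\Delta_k}+1\Big)\log n .
$$

The UCB1 policy of Auer et al. [3] has expected regret $O(\sqrt{nK\log n})$ on every problem. The minimax lower bound is of order $\sqrt{nK}$ [4], and the MOSS policy of Audibert and Bubeck [1] attains it. Neither policy uses variances. Audibert, Munos and Szepesvári [2] proved that their variance-aware policy UCB-V satisfies

$$
\mathbb E[R_n]\le C_0\,G_n \tag{1}
$$

for all problems and all $n\ge2$, with a universal constant $C_0$. Their bounds on the numbers of plays also give

$$
\mathbb E[R_n]=O\big(\sqrt{nv\log n}+K\log n\big). \tag{2}
$$

The variance of arm $k^*$ appears in neither bound. In particular, when all suboptimal arms are deterministic, the regret is $O(K\log n)$ however small the gaps are.

Several later works combine sensitivity to the variances with a better worst case. Mukherjee et al. [13] give an $O(\sqrt{nK})$ bound for an elimination variant of UCB-V. Qin et al. [14] obtain a bound with leading term $\sqrt{\mu^*(1-\mu^*)nK\log K}$. The KL-UCB-switch policy of Garivier et al. [7] is both minimax optimal and asymptotically optimal. On each fixed problem it therefore satisfies a bound of the form (1) once $n$ is large enough. These results suggest that the logarithm in (2) could be removed while keeping (1).

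Our first contribution is to show that it cannot. Under (1), a policy facing a sure reward of $1/2$ and a Bernoulli arm of mean $\frac12-0.49\sqrt{(\log n)/n}$ must play the Bernoulli arm a fraction $1-o(1)$ of the time (Theorem 3). It does so although the data reveal, with probability tending to one, that this arm is both worse and riskier. Conversely, for fixed $K$, every minimax optimal policy has regret of order $\sqrt n$ on a problem where that of UCB-V is $O(\log n)$ (Corollary 1).

Our second contribution is to show that only one arm has to carry the logarithm. We give a policy, UCB-VT, that does not know the horizon, satisfies (1) when the optimal arm is unique, and improves (2) on all problems to

$$
\mathbb E[R_n]=O\big(\sqrt{nv}+\bar\sigma\sqrt{n\log n}+K\log n\big)
$$

(Theorems 1 and 2). With one extra parameter, it attains the whole family of bounds

$$
\rho+\sqrt{nv}+\bar\sigma\sqrt{n\log\big(1+\bar\sigma\sqrt n/\rho\big)},\qquad \rho\ge K\log n .
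$$

Here $\rho$ is the regret accepted when the other arms are deterministic. Theorem 4 shows that this family is the complete tradeoff.

Finally, for a known horizon, a randomized policy satisfies (1) even with several optimal arms and attains the sharp constant in the worst case (Theorem 5 and Corollary 2).

The closest precedents for the tradeoff concern a benchmark named in advance. In prediction with expert advice, nearly zero regret against that benchmark costs a logarithmic factor against the other experts [5, 8]. For bandits, Lattimore [10] found a polynomial cost. In our problem the favored arm is not named, and is distinguished only by its noise. Fan et al. [6] computed how UCB-V itself divides its plays between arms with close means, and obtained regret bounds that improve when the best arm is noisy. Our lower bounds apply to all policies.

Three of our tools are borrowed. Lowering the confidence level as samples accumulate is the idea behind MOSS. Letting it depend on the plays of the other arms follows Ada-UCB [11]. The proof of Theorem 1 bounds the regret in terms of itself, as in the analysis of Tsallis-INF [15].

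## 2. Notation

We write $x_+=x\vee0$ and $\log_+x=\log(x\vee1)$, where $\vee$ denotes the maximum. We assume $2\le K\le n$ and set $H=\sum_{k:\Delta_k>0}\sigma_k^2/\Delta_k$. The sample mean and the unbiased sample variance of $X_{k,1},\dots,X_{k,s}$ are $\overline X_{k,s}$ and $V_{k,s}$, with $V_{k,1}=0$.

The letters $c,C$ denote positive constants that may change from line to line. They depend at most on the parameter $\zeta$ introduced below. We have not tried to optimize them.

## 3. The UCB-VT algorithm

### 3.1. The algorithm

Fix $\zeta>1$. For a *tolerance* $\varepsilon>0$ and $u\ge0$, define

$$
g_\varepsilon(u)=(u-\varepsilon)_+\sqrt{2\zeta\log_+(u/\varepsilon)} .
$$

This function is nondecreasing in $u$ and nonincreasing in $\varepsilon$. For an integer $N\ge K$, which serves as a working horizon, let

$$
U^N_{k,s}=\Big(\sqrt{\frac{V_{k,s}}s}-\frac{4\sqrt{\log N}}s\Big)_+,\qquad
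B^N_{k,s}(\varepsilon)=\overline X_{k,s}+g_\varepsilon(U^N_{k,s})+\frac{18\zeta\log N}s . \tag{3}
$$

Thus $U^N_{k,s}$ is a lower estimate of the standard error $\sigma_k/\sqrt s$. We call $g_\varepsilon(U^N_{k,s})$ the *variance term* of the index.

Time is divided into *periods* $N/2<t\le N$, where $N=2,4,8,\dots$

> **UCB-VT policy** (parameters $\zeta>1$ and $\varepsilon_0\ge0$).
> Play each arm once. Keep accounts $a_1,\dots,a_K$, which are set to zero at the start of each period. Samples are never discarded. At a round $t>K$ of the period ending at $N$:
>
> 1. Set $\varepsilon_t=\varepsilon_0+\frac1N\big(1+\sum_ka_k-\max_ka_k\big)$.
> 2. Play an arm $I_t$ maximizing $B^N_{k,T_k(t-1)}(\varepsilon_t)$.
> 3. Add $U_t=U^N_{I_t,T_{I_t}(t-1)}$ to the account of that arm.

The default choice $\varepsilon_0=0$ requires no knowledge of the horizon.

The reasoning behind the policy is as follows. With tolerance $\varepsilon$, the index of the best arm may fall below $\mu^*$ by about $\varepsilon$, which costs about $N\varepsilon$ in a period. We can afford this as long as $N\varepsilon$ does not exceed the noise accumulated by the *other* arms. Since $k^*$ is unknown, we drop the largest account, and the trimmed sum is then at most $\sum_{k\ne k^*}a_k$. As soon as two arms have large accounts, the tolerance rises. So only one arm can be explored at a high confidence level for long.

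### 3.2. Bounds for the cost of a play

Maurer and Pontil [12, Theorem 10] proved that, for $s\ge2$ and $\delta\in(0,1)$, each of $\sqrt{V_{k,s}}-\sigma_k$ and $\sigma_k-\sqrt{V_{k,s}}$ exceeds $\sqrt{2\log(1/\delta)/(s-1)}$ with probability at most $\delta$. Taking $\delta=N^{-4}$ shows that the event

$$
\Omega_N=\Big\{\,|\sqrt{V_{k,s}}-\sigma_k|\le4\sqrt{(\log N)/s}\ \text{ for all }k\text{ and all }1\le s\le N\Big\}
$$

has probability at least $1-2/N^2$. The case $s=1$ is trivial. On $\Omega_N$,

$$
\frac{\sigma_k}{\sqrt s}-\frac{8\sqrt{\log N}}s\le U^N_{k,s}\le\frac{\sigma_k}{\sqrt s}. \tag{4}
$$

The shortfall of the optimal arm's index is controlled by

$$
Z_N(\varepsilon)=\max_{1\le s\le N}\Big(\mu^*-\overline X_{k^*,s}-g_\varepsilon(\sigma_{k^*}/\sqrt s)-\frac{\zeta\log N}s\Big)_+ ,
$$

which is nondecreasing in $\varepsilon$. Its moments have bounds that do not involve $\sigma_{k^*}$.

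**Lemma 1.** *If $1\le p<\zeta$ and $\varepsilon\ge1/N$, then $\mathbb E[Z_N(\varepsilon)^p]\le C_{\zeta,p}\,\varepsilon^p$, where $C_{\zeta,p}$ depends only on $\zeta$ and $p$.*

*Proof.* See Section A.1.

Fix $n$. Call a play of a suboptimal arm $k$, made when this arm has $s$ samples, *unsettled* if $s=0$ or

$$
\overline X_{k,s}-\mu_k+\frac{36\zeta\log n}s>\frac{\Delta_k}2 .
$$

The other plays of suboptimal arms are *settled*. Let $R^{\rm u}$ be the part of $R_n$ due to unsettled plays.

**Lemma 2.** *(i) For any policy, $\mathbb E[R^{\rm u}]\le C\min\{G_n,\ \sqrt{nv}+K\log n\}$.*

*(ii) Let $K\le N\le2n$. Suppose that at a round $t\le N$ the arm played maximizes the index (3). The arms may have different tolerances, all at least $1/N$, and the tolerance of $k^*$ is at most $\varepsilon$. Let $d_t$ be the variance term of the arm played. If the play is settled, then on $\Omega_N$*

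$$
\Delta_{I_t}\le2Z_N(\varepsilon)+2d_t . \tag{5}
$$

*Proof.* (i) An unsettled play with $s\ge1$ has $s<144\zeta(\log n)/\Delta_k$ or $\overline X_{k,s}-\mu_k>\Delta_k/4$. By Bernstein's inequality, the second event has probability at most $\exp\{-s\Delta_k^2/(32\sigma_k^2+8\Delta_k/3)\}$. Summing over $s$, arm $k$ contributes at most $C(\sigma_k^2/\Delta_k+\log n)$ to $\mathbb E[R^{\rm u}]$. This gives the first bound.

For the second bound, the arms with $\Delta_k\le\sqrt{v/n}$ cost at most $\sqrt{nv}$ altogether. Over the remaining arms, $\sum\sigma_k^2/\Delta_k\le\sqrt{nv}$.

(ii) For $x=u/\varepsilon>1$ we have

$$
g_\varepsilon'(u)=\sqrt{2\zeta}\Big(\sqrt{\log x}+\frac{1-1/x}{2\sqrt{\log x}}\Big)\le\tfrac32\sqrt{2\zeta\log x}.
$$

So $g_\varepsilon$ is $\frac32\sqrt{2\zeta\log N}$-Lipschitz on $[0,1]$. By (4),

$$
g_\varepsilon(U^N_{k^*,s})\ge g_\varepsilon(\sigma_{k^*}/\sqrt s)-\frac{17\zeta\log N}s .
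$$

Hence the index of $k^*$ is at least $\mu^*-Z_N(\varepsilon)$. Since the play is settled and $\log N\le2\log n$, the index of the arm played is at most $\mu_{I_t}+\Delta_{I_t}/2+d_t$. Comparing the two gives (5). □

We shall also use the following estimate, obtained by comparing the sum with an integral and substituting $u=\sigma/\sqrt s$:

$$
\sum_{s\ge1}\frac\sigma{\sqrt s}\sqrt{\log_+\frac\sigma{\varepsilon\sqrt s}}\le2\sigma^2\int_\varepsilon^\infty\frac{\sqrt{\log(u/\varepsilon)}}{u^2}\,du\le\frac{2\sigma^2}\varepsilon . \tag{6}
$$

## 4. The expected regret of UCB-VT

Both proofs in this section treat one period at a time and consider only its rounds with $K<t\le n$. The regret of the first $K$ rounds is included in $R^{\rm u}$. There are at most $\lceil\log_2n\rceil$ periods, and their endpoints satisfy $N\le2n$ and $\sum N\le4n$. The events $\Omega_N^c$ contribute at most $\sum_N2/N\le2$ to the expected regret, so in each period we work on $\Omega_N$.

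Let $M_t=\max_ka_k$ and $A_t=\sum_ka_k-M_t$, evaluated after round $t$ and equal to zero at the start of the period. Both are nondecreasing within the period, since $A_t=\min_j\sum_{k\ne j}a_k$. If arm $k$ is played $m_k$ times in the period, (4) gives

$$
a_k\le2\sigma_k\sqrt{m_k},\qquad A_t\le2\sum_{k\ne k^*}\sigma_k\sqrt{m_k}. \tag{7}
$$

### 4.1. The gap-dependent bound

**Theorem 1.** *Let $\zeta>2$. If the optimal arm is unique, UCB-VT satisfies $\mathbb E[R_n]\le C(G_n+n\varepsilon_0)$.*

*Proof.* Let $R^{(N)}$ be the regret of the period ending at $N$. Let $O^{(N)}$ be the part of it due to plays that are unsettled, or are made when the arm $k$ played has $s\le64\zeta\sigma_k^2(\log n)/\Delta_k^2$ samples. By Lemma 2(i),

$$
\sum_N\mathbb E[O^{(N)}]\le\mathbb E[R^{\rm u}]+64\zeta H\log n\le CG_n . \tag{8}
$$

Every other play of a suboptimal arm $k$ has $d_t\le\sigma_k\sqrt{4\zeta(\log n)/s}\le\Delta_k/4$. For such a play, (5) gives $\Delta_k\le4Z_N(\varepsilon_t)$.

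Put $b=1+H+N\varepsilon_0$ and $y=1\vee(R^{(N)}/b)$. Since $\Delta_k>0$ for all $k\ne k^*$, (7) and the Cauchy–Schwarz inequality give $A_t\le2\sqrt{HR^{(N)}}$. Hence $N\varepsilon_t\le3b\sqrt y$, and

$$
R^{(N)}\le O^{(N)}+4N\,Z_N(3b\sqrt y/N). \tag{9}
$$

The argument of $Z_N$ in (9) is random, so we need a bound that holds at all scales. Let $p=(2+\zeta)/2$ and $\theta=2-2/p\in(1,2)$, and define

$$
\Lambda=\sup_{i\ge0}\frac{N\,Z_N(2^ib/N)}{2^{\theta i}\,b}.
$$

By Lemma 1, $\mathbb E[\Lambda^p]\le C\sum_{i\ge0}2^{(1-\theta)pi}\le C$. Choosing $i$ with $3\sqrt y\le2^i<6\sqrt y$, we get from (9)

$$
y\le1+O^{(N)}/b+144\,\Lambda\,y^{1-1/p}.
$$

By Young's inequality, the last term is at most $(144\Lambda)^p/p+(1-1/p)y$. Therefore

$$
R^{(N)}\le by\le p\,(b+O^{(N)})+(144\Lambda)^p\,b .
$$

Take expectations and sum over the periods. The result follows from (8) and $\sum_Nb\le C(G_n+n\varepsilon_0)$. □

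### 4.2. The gap-free bound

**Theorem 2.** *Let $\zeta>1$ and $\rho=1+n\varepsilon_0$. On every problem, UCB-VT satisfies*

$$
\mathbb E[R_n]\le C\Big(\sqrt{nv}+\bar\sigma\sqrt{n\log(1+\bar\sigma\sqrt n/\rho)}+\rho+K\log n\Big).
$$

*Proof.* Consider the period ending at $N$. Put $\rho_N=1+N\varepsilon_0$ and $r=\rho_N+2\sqrt{Nv}$. By (7), $A_t\le2\sqrt{Nv}$. So $x_t=N\varepsilon_t=\rho_N+A_{t-1}$ lies in $[\rho_N,r]$.

Let $\sum'$ denote a sum over the rounds of the period with $I_t\ne k^*$. By (5), the settled plays cost at most $2NZ_N(r/N)+2\sum'd_t$. By Lemma 1, the first term has expectation at most $Cr$. If $\bar\sigma=0$, the second term vanishes, so assume $\bar\sigma>0$. We have

$$
\frac{d_t}{\sqrt{2\zeta}}\le U_t\sqrt{\log_+(NU_t/r)}+U_t\sqrt{\log(r/x_t)} . \tag{10}
$$

By (4) and (6), the first terms on the right sum to at most $2Nv/r\le r$. For the second terms, we split

$$
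U_t=(A_t-A_{t-1})+(M_t-M_{t-1}).
$$

*Increments of the trimmed sum.* Since $U_t\le1\le\rho_N$, we have $A_t\le x_t$. Thus

$$
\sum\nolimits'(A_t-A_{t-1})\sqrt{\log(r/x_t)}\le\int_0^r\sqrt{\log(r/a)}\,da\le r .
$$

*Increments of the maximum.* If $M_t>M_{t-1}$ and $I_t\ne k^*$, then $M_t$ is the account of $I_t$, so $M_t\le2\bar\sigma\sqrt N$. The intervals $(M_{t-1},M_t]$ are disjoint. Hence

$$
\sum\nolimits'(M_t-M_{t-1})\sqrt{\log(r/x_t)}\le2\bar\sigma\sqrt{N\log(r/\rho_N)} .
$$

Now $r/\rho_N\le(2\sqrt v/\bar\sigma)(1+\bar\sigma\sqrt N/\rho_N)$, and $\sqrt{\log x}\le x$ for $x\ge1$. So the last bound is at most

$$
4\sqrt{Nv}+2\bar\sigma\sqrt{N\log(1+\bar\sigma\sqrt N/\rho_N)} .
$$

It remains to sum over the periods. We have $\sum_Nr\le C(\log n+\rho+\sqrt{nv})$. Also $\rho_N\ge\rho N/(2n)$, and $\log(1+ax)\le a\log(1+x)$ for $a\ge1$. With $a=2\sqrt{n/N}$ this gives

$$
N\log(1+\bar\sigma\sqrt N/\rho_N)\le2\sqrt{nN}\,\log(1+\bar\sigma\sqrt n/\rho).
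$$

The square roots of the right-hand sides form a geometric sequence, with sum at most $C\sqrt{n\log(1+\bar\sigma\sqrt n/\rho)}$. Adding the bound of Lemma 2(i) on the unsettled plays completes the proof. □

## 5. Lower bounds

The results of this section apply to all policies, including those that know $n$.

### 5.1. Risk seeking is necessary

For $0<\sigma\le1/2$ and $|\delta|<\sigma$, let $\nu^\sigma_\delta$ be the distribution on $\{\frac12-\sigma,\frac12+\sigma\}$ with mean $\frac12+\delta$. Its variance is at most $\sigma^2$.

Fix an arm $j$, and fix distributions for the other arms such that their largest mean is $1/2$. Let $P_\delta$ be the problem in which arm $j$ has distribution $\nu_\delta^\sigma$. The main example is the one in which the other arms are *sure*, meaning that they always pay $1/2$.

**Theorem 3.** *Let $1\le\rho\le e^{-2}\sigma\sqrt n$ and $z=\sqrt{2\log(\sigma\sqrt n/\rho)}$. Suppose that a policy has $\mathbb E[R_n]\le\rho$ on $P_{\sigma/\sqrt n}$. Then for every $x\in[0,z-2]$, on $P_{-x\sigma/\sqrt n}$,*

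$$
\frac{\mathbb E[T_j(n)]}n\ge1-2e^{-(z-x-2)^2/2},\qquad
\mathbb E[R_n]\ge x\sigma\sqrt n\,\big(1-2e^{-(z-x-2)^2/2}\big).
$$

*Proof.* We use a change of measure with a truncated likelihood ratio, in the manner of Lai and Robbins [9]. The subscripts $+$ and $-$ refer to the two problems. Let $F=1-T_j(n)/n$. On the first problem every play of another arm costs at least $\sigma/\sqrt n$, so

$$
\mathbb E_+[F]\le\frac\rho{\sigma\sqrt n}=e^{-z^2/2}.
$$

Put $a=x/\sqrt n$, $b=1/\sqrt n$, $m=a\vee b$ and $h=(x+1)/(1-m^2)$. Since $n\ge4e^{z^2}$, we have $(x+2)m^2\le z^3/n\le1$. Therefore $h\le x+2\le z$.

Let $\ell$ be the log-likelihood ratio of $X_{j,1},\dots,X_{j,n}$ under $\mathbb P_-$ against $\mathbb P_+$. It is a sum of $n$ independent terms, each equal to $\log\frac{1-a}{1+b}$ or $\log\frac{1+a}{1-b}$. These two values differ by at most $2(a+b)/(1-m^2)=2h/\sqrt n$. Under $\mathbb P_-$, each term has mean

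$$
\int_{(1-a)/2}^{(1+b)/2}\frac{u-(1-a)/2}{u(1-u)}\,du\le\frac{(a+b)^2}{2(1-m^2)}\le\frac{h^2}{2n}.
$$

Let $\lambda=h^2/2+h(z-h)$. Hoeffding's inequality gives $\mathbb P_-(\ell>\lambda)\le e^{-(z-h)^2/2}$.

The variable $F\in[0,1]$ is a function of the first $n$ rewards of each arm and of the policy's randomization. Consequently,

$$
\mathbb E_-[F]\le e^\lambda\,\mathbb E_+[F]+\mathbb P_-(\ell>\lambda)\le2e^{-(z-h)^2/2}.
$$

This proves the first inequality. The second follows because each play of $j$ costs $x\sigma/\sqrt n$. □

**Remark 1.** Suppose that the other arms are sure, that $K$ and $\sigma$ are fixed, and that (1) holds. Then $\rho=O(\log n)$ and $z\sim\sqrt{\log n}$. So the policy gives up as much as $(1-o(1))\sigma\sqrt{(\log n)/n}$ per round in order to play the noisy arm. At $x=0$ all arms have the same mean, and the total reward has variance $\sigma^2\mathbb E[T_j(n)]=(1-o(1))\sigma^2n$. This is asymptotically the largest variance that any policy can produce on this problem.

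**Corollary 1.** *Suppose that a policy has $\mathbb E[R_n]\le A\sqrt n$ on all problems. Consider the problem with one Bernoulli arm of mean $\frac12+\frac1{2\sqrt n}$ and $K-1$ sure arms. On this problem,*

$$
1\vee\mathbb E[R_n]\ge\tfrac12e^{-8(A+1)^2}\sqrt n .
$$

*Proof.* Let $\rho$ be the left-hand side and let $\sigma=1/2$. If the claim fails, then $z>4A+4$. Theorem 3 with $x=z-4$ then gives a problem with regret at least $(z-4)\sqrt n/4>A\sqrt n$, a contradiction. □

### 5.2. The complete tradeoff

For $\tau\in[0,1/2]^K$, let $\mathcal C(\tau)$ be the class of problems that have an optimal arm $k^*$ such that $\sigma_k\le\tau_k$ for all $k\ne k^*$. The *profile* of a policy is

$$
\Phi(\tau)=\sup_{\mathcal C(\tau)}\mathbb E[R_n].
$$

This is the best gap-free guarantee that the policy offers without reference to the variance of the best arm. Define

$$
\Psi_\rho(\tau)=\rho+\|\tau\|_2\sqrt n+\|\tau\|_\infty\sqrt{n\log\big(1+\|\tau\|_\infty\sqrt n/\rho\big)} .
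$$

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold.*

*(i) For every $\rho\ge K\log n$, some policy satisfies $\Phi(\tau)\le C\,\Psi_\rho(\tau)$ for all $\tau$.*

*(ii) Every policy satisfies $\Phi(\tau)+K\log n\ge c\,\Psi_\rho(\tau)$ for all $\tau$, where $\rho=\Phi(0)\vee K\log n$.*

*Proof.* Part (i) is Theorem 2 with $\zeta=3$ and $\varepsilon_0=(\rho-1)/n$.

For (ii), note that $\Phi(\tau)\ge\Phi(0)$, so $\Phi(\tau)+K\log n\ge\rho$. It therefore suffices to show that $\Psi_\rho(\tau)\le C(\Phi(\tau)+\rho)$. Choose $j$ with $\tau_j=\|\tau\|_\infty$ and call this value $\sigma$. We may assume $\sigma>0$. We first prove that

$$
\sigma\sqrt n+\sigma\sqrt{n\log(1+\sigma\sqrt n/\rho)}\le C(\Phi(\tau)+\rho). \tag{11}
$$

If $\sigma\sqrt n\le e^{32}\rho$, the left-hand side is at most $C\rho$. Otherwise apply Theorem 3 with the other arms sure, so that $z\ge8$. The problem $P_{\sigma/\sqrt n}$ belongs to $\mathcal C(0)$, and $P_{-x\sigma/\sqrt n}$ belongs to $\mathcal C(\tau)$. Taking $x=z-4$ gives $\Phi(\tau)\ge z\sigma\sqrt n/4$, which implies (11).

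If $\|\tau\|_2\le2\sigma$, then (11) finishes the proof. Otherwise we use a weighted form of the minimax argument of [4]. Put $\delta=\|\tau\|_2/(4\sqrt n)$ and $S=\{k:\tau_k\ge2\delta\}$. Since $K\le n$,

$$
\sum_{k\in S}\tau_k^2\ge\|\tau\|_2^2-4K\delta^2\ge\|\tau\|_2^2/2 .
$$

Give each arm $k$ the distribution $\nu_0^{\tau_k}$, or make it sure if $\tau_k=0$. On this problem some $k\in S$ has

$$
\mathbb E[T_k(n)]\le\frac{2n\tau_k^2}{\|\tau\|_2^2}\le\frac n2 .
$$

Now change this arm to $\nu_\delta^{\tau_k}$. The new problem belongs to $\mathcal C(\tau)$. The Kullback–Leibler divergence of the old law of the observations from the new one is

$$
-\tfrac12\,\mathbb E[T_k(n)]\log(1-\delta^2/\tau_k^2)\le\mathbb E[T_k(n)]\,\delta^2/\tau_k^2\le\tfrac18 .
$$

By Pinsker's inequality, the expected number of plays of $k$ on the new problem is at most $3n/4$. Hence $\Phi(\tau)\ge n\delta/4=\|\tau\|_2\sqrt n/16$. Together with (11), this proves (ii). □

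## 6. Several optimal arms and the sharp constant

Trimming removes only one account, which is why Theorem 1 assumes a unique optimal arm. When $n$ is known, a lottery removes this assumption. It selects the one arm that keeps a high confidence level.

By a *run* with given tolerances we mean the following procedure. Starting with no data, play each arm once. Then, at each round, play an arm maximizing the index (3), with $N=n$ and a fixed tolerance for each arm.

> **Lottery policy** (parameters $n$, $\zeta>1$ and $1\le\rho\le\sqrt n$).
>
> 1. Make a run with tolerance $\rho/n$ for all arms. Stop it when the variance terms $d_t$ of the arms played add up to at least $\sqrt{nK}$.
> 2. Draw an arm $J$, giving each arm a probability proportional to its share of this sum.
> 3. Discard the data. Make a second run with tolerance $\rho/n$ for $J$ and $\sqrt{K/n}$ for all other arms.
>
> The procedure ends at round $n$, whichever step it has reached.

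**Theorem 5.** *On every problem, the lottery policy satisfies both*

$$
\mathbb E[R_n]\le C(G_n+\rho) \tag{12}
$$

*and*

$$
\mathbb E[R_n]\le\bar\sigma\sqrt{2\zeta n\log_+(\bar\sigma\sqrt n/\rho)}+C\big(\sqrt{nK}+K\log n\big). \tag{13}
$$

*Proof.* See Section A.2.

Let $W_n$ be the supremum of $\mathbb E[R_n]$ over all problems. For $0\le\alpha<1/2$, call a sequence of policies, one for each horizon, *$\alpha$-admissible* if for some constant $C_0$ it satisfies $\mathbb E[R_n]\le C_0(G_n+n^\alpha)$ for all $n$ and all problems. For $\alpha=0$ this is (1) up to the value of $C_0$, because $G_n\ge\log2$ whenever some arm is suboptimal.

**Corollary 2.** *(i) For fixed $K$, with infima taken over $\alpha$-admissible sequences,*

$$
\inf\ \liminf_{n\to\infty}\frac{W_n}{\sqrt{n\log n}}=\inf\ \limsup_{n\to\infty}\frac{W_n}{\sqrt{n\log n}}=\frac{\sqrt{1-2\alpha}}2 .
$$

*(ii) Let $K\le n/\log^2n$. Some policy satisfies (1) with a universal constant and has $W_n\le C\sqrt{n(K+\log n)}$. Every policy satisfying (1) has $W_n\ge c\sqrt{n(K+\log n)}$ once $n$ exceeds a threshold depending only on $C_0$.*

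*Proof.* The upper bounds follow from Theorem 5 and $\bar\sigma\le1/2$. For (i), take $\rho=n^\alpha$ and $\zeta$ arbitrarily close to $1$. For (ii), take $\rho=1$ and $\zeta=2$, and note that $K\log n\le\sqrt{nK}$.

For the lower bounds, apply Theorem 3 with $\sigma=1/2$, the other arms sure, and $\rho=1\vee C_0(K\log n+n^\alpha)$. Uniformly over $K\le\log n$, we have $z^2\sim(1-2\alpha)\log n$. The choice $x=z-2-\sqrt z$ gives $W_n\ge(1-o(1))\,z\sqrt n/2$. This proves (i), and also (ii) when $K\le\log n$. For $K>\log n$, use the minimax bound $W_n\ge c\sqrt{nK}$ of [4]. □

## 7. Open problem

UCB-VT reaches the optimal order without knowing the horizon, but its gap-dependent bound assumes a unique optimal arm. The lottery policy handles ties and approaches the constant $1/2$, but it uses $n$. Can a policy that does not know the horizon satisfy (1) on all problems, with $\limsup_nW_n/\sqrt{n\log n}$ arbitrarily close to $1/2$? Restarting the lottery policy on doubling periods does not settle this, since the resulting bound has an extra factor $\log n$ in (1).

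## A. Proofs of the results

### A.1. Proof of Lemma 1

We drop the index $k^*$ and write $L=\log N$. If $\sigma=0$, then $Z_N(\varepsilon)=0$, so assume $\sigma>0$. We use the maximal form of Bennett's inequality [2, Lemma 5]: for $m\ge1$ and $x>0$, with probability at least $1-e^{-x}$,

$$
s(\mu-\overline X_s)\le\sigma\sqrt{2mx}+x/3\qquad\text{for all }1\le s\le m. \tag{14}
$$

Choose $\beta>1$ and $\kappa\in(0,1)$ such that $q=\zeta/\beta^4$ satisfies $q(1-\kappa)>p$. We bound $\mathbb P(Z_N(\varepsilon)>y\varepsilon)$ for all $y$ large enough that $w=y^{1-\kappa}\ge\beta/(\beta-1)$. Since $Z_N(\varepsilon)\le1\le N\varepsilon$, we may assume $y\le N$. Put $\xi_s=\sigma/(\varepsilon\sqrt s)$, so that $\xi_s\le N$.

*Sample sizes with $\xi_s\ge w$.* For $i\ge0$, consider the block of those $s\le N$ with $w\beta^i\le\xi_s<w\beta^{i+1}$. If it is nonempty, let $m$ be its largest element and let $x=q\log(w\beta^i)$. Throughout the block we have

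$$
m\le\beta^2s,\qquad x\le q\log\xi_s\le\zeta L,\qquad 1-1/\xi_s\ge1/\beta .
$$

So (14) implies, for all $s$ in the block,

$$
\mu-\overline X_s\le\frac{\beta\sigma}{\sqrt s}\sqrt{2q\log\xi_s}+\frac{\zeta L}s\le g_\varepsilon(\sigma/\sqrt s)+\frac{\zeta L}s .
$$

Hence these sample sizes contribute nothing to $Z_N(\varepsilon)$, except with probability at most $\sum_{i\ge0}(w\beta^i)^{-q}=y^{-q(1-\kappa)}/(1-\beta^{-q})$.

*Sample sizes with $\xi_s<w$.* Let $\lambda=\min\{1,\,y\varepsilon/(2\sigma^2)\}$. Because $e^u\le1+u+u^2$ for $u\le1$, the process

$$
\exp\{\lambda s(\mu-\overline X_s)-s\lambda^2\sigma^2\}
$$

is a supermartingale started at $1$. If $\mu-\overline X_s>y\varepsilon+\zeta L/s$, its exponent exceeds $\lambda sy\varepsilon/2+\lambda\zeta L$. This is at least $\zeta L$ when $\lambda=1$. Otherwise it is at least $y^2/(4\xi_s^2)\ge y^{2\kappa}/4$. By Ville's inequality, the probability that this happens for some such $s$ is at most

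$$
N^{-\zeta}+e^{-y^{2\kappa}/4}\le y^{-\zeta}+e^{-y^{2\kappa}/4}.
$$

Combining the two cases, $\mathbb P(Z_N(\varepsilon)>y\varepsilon)=O(y^{-q(1-\kappa)})$, with constants depending only on $\zeta$ and $p$. Integrating against $py^{p-1}\,dy$ proves the lemma. □

### A.2. Proof of Theorem 5

Conditionally on the first run and on $J$, the second run uses fresh samples and lasts at most $n$ rounds. So Section 3.2 applies to each run separately, with $\Omega_n$, $Z_n$ and $R^{\rm u}$ defined from the samples of that run. In each run, the event $\Omega_n^c$ contributes at most $2/n$ to the expected regret.

Consider one run. Let $R$ be its regret, and let $Y$ be the sum of $d_t$ over its plays of suboptimal arms. Let $\varepsilon$ be the tolerance of an optimal arm of our choice, which serves as $k^*$. By (5), on $\Omega_n$,

$$
R\le R^{\rm u}+2nZ_n(\varepsilon)+2Y. \tag{15}
$$

*Proof of (12).* Suppose that arm $k$ is played $m_k$ times in the run. On $\Omega_n$, (4) and the Cauchy–Schwarz inequality give

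$$
Y\le\sum_{k:\Delta_k>0}2\sigma_k\sqrt{2\zeta m_k\log n}\le\sqrt{8\zeta HR\log n}\le\frac R4+8\zeta H\log n .
$$

Together with (15) and Lemmas 1 and 2(i), this yields

$$
\mathbb E[(R+Y)\mathbb 1_{\Omega_n}]\le C(G_n+n\varepsilon). \tag{16}
$$

For the first run, $n\varepsilon=\rho$, so its expected regret is at most $C(G_n+\rho)$. When the lottery takes place, it selects a suboptimal arm with conditional probability at most $Y/\sqrt{nK}$. By (16), the probability that a suboptimal $J$ is drawn is therefore at most

$$
\frac{C(G_n+\rho)}{\sqrt{nK}}+\frac2{n^2}.
$$

If $J$ is optimal, apply (16) to the second run with $k^*=J$. This run then costs at most $C(G_n+\rho)$. If $J$ is suboptimal, it costs at most $C(G_n+\sqrt{nK})$. Weighting the two cases by their probabilities proves (12).

*Proof of (13).* In the first run, the stopping rule gives $Y\le\sqrt{nK}+\sqrt{\zeta\log n}$ on $\Omega_n$. By (15), Lemmas 1 and 2(i), and $v\le K/4$, this run costs at most $C(\sqrt{nK}+K\log n)$.

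In the second run every tolerance is at most $\sqrt{K/n}$. Put $Z=Z_n(\sqrt{K/n})$, so that $\mathbb E[nZ]\le C\sqrt{nK}$. By (4) and (6), the variance terms of the arms other than $J$ add up to at most $C\sqrt{nK}$ on $\Omega_n$. By Lemma 2, these arms also cost at most $C(\sqrt{nK}+K\log n)$.

It remains to treat $J$. Suppose that it is suboptimal and is played $s+1\ge2$ times in the second run. On $\Omega_n$, its index at its last play is at least $\mu^*-Z$, as shown in the proof of Lemma 2(ii). Multiplying this inequality by $s$ and using (4), we obtain

$$
(s+1)\Delta_J\le1+nZ+\max_{m\le n}m\,|\overline X_{J,m}-\mu_J|+18\zeta\log n+\sigma_J\sqrt{2\zeta s\log_+\frac{\sigma_Jn}{\rho\sqrt s}} .
$$

By Doob's inequality, the maximum has expectation at most $2\sigma_J\sqrt n\le\sqrt n$. Finally, $\sigma_J\le\bar\sigma$ and

$$
s\log_+\frac{\sigma_Jn}{\rho\sqrt s}\le n\log_+\frac{\bar\sigma\sqrt n}\rho+\frac s2\log\frac ns\le n\log_+\frac{\bar\sigma\sqrt n}\rho+\frac n2 .
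$$

So the last term is at most $\bar\sigma\sqrt{2\zeta n\log_+(\bar\sigma\sqrt n/\rho)}+C\sqrt n$. This proves (13). □
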